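\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ess}{\omega_{\mathrm{ess}}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
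\newcommand{\PP}{\mathbb P}

\begin{document}

\title[Internal Stabilization of Oldroyd-B Channel Flows]
{Local Internal Stabilization of Parallel Oldroyd-B Flows in a Periodic Channel:\\ The Optimal Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the full nonlinear Oldroyd-B system, with solvent viscosity and without stress diffusion, in a two or three dimensional periodic channel with no-slip walls. We prove that every smooth parallel steady flow, at any positive Reynolds number and any Weissenberg number, is locally exponentially stabilized in $H^2$ by a finite dimensional dynamic controller. The controller measures only the velocity and acts only as a body force, both in an arbitrarily small open set. We also determine the supremum $\omega_0$ of the decay rates that linear finite dimensional controllers can achieve. It is given by an eigenvalue problem on a half line, and in each dimension it depends only on the viscosity ratio and on the shear rates at the walls. With the relaxation time as the unit of time, we show that $\frac12<\omega_0\le 1$ for all values of the parameters, and that the constant $\frac12$ cannot be improved.
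\end{abstract}

\maketitle

\section{Introduction}

Laminar flows of polymer solutions can lose stability through elasticity as well as through inertia, and it is natural to ask whether a feedback can restore them. We consider this question for the Oldroyd-B fluid in the channel $O=\mathbb T^{d-1}\times(0,1)$, where $d=2$ or $3$ and the periods are arbitrary. Points are written $x=(x',y)$, with $y=x_d$. The controlled system is
\begin{align}
\rho(\partial_tu+u\cdot\nabla u)-\Delta u+\nabla p&=\kappa\dv\Sigma+f_e+\sum_{j=1}^Mh_j(t)\phi_j(x),\qquad \dv u=0,\label{OB1}\\
\partial_t\Sigma+u\cdot\nabla\Sigma-\nabla u\,\Sigma-\Sigma\,\nabla u^{T}+\Sigma&=I.\label{OB2}
\end{align}
Here $u$ is the velocity, $p$ is the periodic pressure, $\Sigma$ is the conformation tensor, the $\phi_j$ are actuators and $h(t)\in\mathbb R^M$ is the control. The unit of time is the relaxation time. The constant $\kappa>0$ is the ratio of the polymer viscosity to the solvent viscosity, and $\rho>0$ measures inertia. For any profile $U\in C^\infty[0,1]$, the pair
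\begin{equation}\label{steady}
u_e=U(y)e_1,\qquad \Sigma_e=I+U'(e_1\otimes e_d+e_d\otimes e_1)+2U'^2e_1\otimes e_1
\end{equation}
is a steady state with $h=0$ and $f_e=-(1+\kappa)U''e_1$. We impose $u=u_e$ on $\partial O$. Poiseuille and Couette flows are the basic examples. The size of $U'$ is the Weissenberg number and that of $\rho U$ is the Reynolds number. No smallness of $\rho$, $\kappa$ or $U$ is assumed.

For the Navier-Stokes equations, internal stabilization by finite dimensional controllers is due to Barbu and Triggiani \cite{BT}. It rests on the compactness of the resolvent, which leaves only finitely many unstable modes. Dharmatti, Manna and Mukherjee \cite{DMM} adapted the method to parabolic integro-differential equations, and applied it to the Oldroyd and Jeffreys fluids linearized at rest. Their decay rates are bounded by an accumulation point of the spectrum, and they asked for stabilization around unstable nonzero steady states. For the Navier-Stokes equations with a memory term, stabilization results have been obtained by Munteanu \cite{Mun} and, around non-constant steady states, by Akram, Bag and Mohan \cite{ABM}. Khan, Mahajan and Rodrigues \cite{KMR} constructed output feedbacks for linear parabolic equations with memory. Approximate controllability of linear viscoelastic fluids is studied in \cite{DF,CMRR}.

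In these models the memory stays at a fixed point of space. In \eqref{OB2} the stress is transported and stretched by the flow, and the control does not act on it. At large Weissenberg number it is then not clear that only finitely many modes are unstable. Short waves near a wall have growth rates which tend to finite limits as the wave number tends to infinity. If one such limit were positive, no finite dimensional controller could stabilize the flow. For the upper convected Maxwell fluid, which has no solvent, these modes were found explicitly by Gorodtsov and Leonov \cite{GL}, and Renardy \cite{Ren92} proved the stability of creeping Couette flow. For the Oldroyd-B fluid the spectrum is much more complicated. It was investigated, partly numerically, by Wilson, Renardy and Renardy \cite{WRR}; see also the survey \cite{Survey}. The relation between spectrum, short waves and linear stability was studied by Renardy \cite{Ren93,Ren10}. We know of no earlier feedback stabilization theorem for \eqref{OB1}--\eqref{OB2} around flows of arbitrary amplitude.

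We prove the following results for the flows \eqref{steady}.
\begin{itemize}
\item Every wall mode decays faster than $e^{-t/2}$, for all shear rates and all viscosity ratios, and $\frac12$ is the best such constant (Theorem \ref{wall} and Proposition \ref{GLlimit}).
\item The essential growth bound of the linearized system equals $-\omega_0$, where $\omega_0\in(\frac12,1]$ is determined by the wall modes. It depends only on $d$, $\kappa$, $|U'(0)|$ and $|U'(1)|$ (Theorem \ref{essthm}).
\item For every $0<\gamma<\omega_0$ and every nonempty open $O_0\subset O$, a finite dimensional controller which measures the velocity in $O_0$ and acts in $O_0$ makes all small $H^2$ perturbations of the nonlinear system decay like $e^{-\gamma t}$. No linear finite dimensional controller does so for $\gamma>\omega_0$, even if it measures the stress and acts in the whole channel (Theorem \ref{main}).
\end{itemize}
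In particular the rate $\frac12$ is always attainable, and it is the largest rate with this property.

Section 2 contains the notation and the existence theory. Section 3 is devoted to the wall modes, and Section 4 to the spectral analysis of the linearized system. The controller is constructed in Section 5. In Section 6 we show that it stabilizes the nonlinear system and that $\omega_0$ is optimal. Section 7 treats Poiseuille and Couette flows, and Section 8 lists some open questions.

\section{Preliminaries}

We first fix the notation and recall some facts on semigroups. We then study the Stokes flow driven by a stress, and finally the existence of solutions.

\subsection{Notation and some known results}
We write $(\nabla v)_{ij}=\partial_jv_i$ and $(\dv\tau)_i=\sum_j\partial_j\tau_{ij}$. The gradient in $x'$ is $\nabla'$, the $L^2$ norm is $\|\cdot\|$, and $C$ is a generic constant. Stress tensors are symmetric. Spaces are complexified in spectral arguments. Let $H$ be the space of divergence free $L^2$ fields tangent to $\partial O$, let $\PP$ be the orthogonal projection onto $H$, and let $V=H\cap H^1_0$. The Stokes operator is $A=-\PP\Delta$, with $D(A)=V\cap H^2$. A function of the form $e^{ik\cdot x'}f(y)$ is said to be \emph{in the mode $k$}, and $\Pi_K$ is the projection onto the modes $|k|\le K$.

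Put $N=\nabla u_e=U'e_1\otimes e_d$ and
\[
\cN\tau=N\tau+\tau N^T,\qquad \cD v=\nabla v\,\Sigma_e+\Sigma_e\nabla v^T-v_d\,\partial_y\Sigma_e .
\]
Note that $N^2=0$ and $\cN^3=0$. The perturbations $v=u-u_e\in V$ and $\tau=\Sigma-\Sigma_e$ satisfy
\begin{align}
v_t+\rho^{-1}Av+\PP(u_e\cdot\nabla v+v\cdot\nabla u_e)&=\rho^{-1}\PP\Big(\kappa\dv\tau+\sum_jh_j\phi_j\Big)-\PP(v\cdot\nabla v),\label{P1}\\
\tau_t+U\partial_1\tau+\tau-\cN\tau-\cD v&=\nabla v\,\tau+\tau\nabla v^T-v\cdot\nabla\tau.\label{P2}
\end{align}

The essential growth bound of a semigroup is $\ess(\cA)=\lim_{t\to\infty}t^{-1}\log\|e^{t\cA}\|_{\rm ess}$, where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. The following facts can be found in \cite[Chapters III--V]{EN}.

\begin{thm}\label{semigroup}
Let $\cA$ generate a $C_0$-semigroup on a Hilbert space, and let $\gamma\in\mathbb R$.
\begin{itemize}
\item[(i)] (Gearhart--Pr\"uss) If the resolvent of $\cA$ exists and is uniformly bounded on $\{\Re\lambda\ge-\gamma\}$, then $\|e^{t\cA}\|\le Ce^{-\gamma't}$ for some $\gamma'>\gamma$.
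\item[(ii)] If $\ess(\cA)<-\gamma$, the spectrum in $\{\Re\lambda\ge-\gamma\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. On the complementary spectral subspace, $\|e^{t\cA}\|\le Ce^{-\gamma't}$ for some $\gamma'>\gamma$.
\item[(iii)] If $\mathcal K$ is compact, then $e^{t(\cA+\mathcal K)}-e^{t\cA}$ is compact.
\end{itemize}
\end{thm}

\subsection{The Stokes flow driven by a stress}
Let $\cS\tau\in V$ be the solution $v$ of $-\Delta v+\nabla p=\kappa\dv\tau$, with $p$ of mean zero. Stokes regularity \cite{Temam} gives
\begin{equation}\label{stokes}
\|\cS\tau\|_{H^{m+1}}+\|p\|_{H^m}\le C\|\tau\|_{H^m},\qquad m=0,1,2,
\end{equation}
and $\cS$ commutes with $\nabla'$. Define
\[
\cM=\cN-1+\cD\cS,\qquad \cB=-U\partial_1+\cM .
\]
The operator $\cM$ is bounded on $L^2$. Thus $\cB$ generates a semigroup on $L^2$, which describes the linearized flow without inertia.

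\begin{lem}\label{normal}
There is a smooth family $E(y)$ of linear maps on symmetric matrices such that
\begin{equation}\label{ME}
\|\cM\tau-E\tau\|_{H^{m+1}}\le C\big(\|\tau\|_{H^m}+\|\nabla'\tau\|_{H^m}\big),\qquad m=0,1.
\end{equation}
For each $\beta<1$ there is an inner product on symmetric matrices, independent of $y$, for which $\Re(E\tau,\tau)_*\le-\beta|\tau|_*^2$.
\end{lem}

\begin{proof}
Let $v=\cS\tau$, $s=\sum_{j<d}\tau_{jd}e_j$ and $a=\partial_yv+\kappa s$. The Stokes equations give
\[
\partial_ya_j=\partial_jp-\sum_{i<d}\partial_i(\partial_iv_j+\kappa\tau_{ji})\quad(j<d),\qquad \partial_ya_d=-\sum_{i<d}\partial_i\partial_yv_i .
\]
Applying \eqref{stokes} to $\tau$ and $\nabla'\tau$, we see that the $H^{m+1}$ norms of $a$, $v$ and $\nabla'v$ are bounded by the right side of \eqref{ME}. Hence \eqref{ME} holds with
\[
E\tau=(\cN-1)\tau-\kappa(s\otimes n+n\otimes s),\qquad n=\Sigma_ee_d=e_d+U'e_1 .
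\]
For $i,j<d$ we have
\begin{gather*}
(E\tau)_{dd}=-\tau_{dd},\qquad (E\tau)_{jd}=-(1+\kappa)\tau_{jd}+\delta_{j1}U'\tau_{dd},\\
(E\tau)_{ij}=-\tau_{ij}+(1-\kappa)U'(\delta_{i1}\tau_{jd}+\delta_{j1}\tau_{id}).
\end{gather*}
This system is triangular. It suffices to take $|\tau|_*^2=|\tau_{dd}|^2+\delta^2\sum_{j<d}|\tau_{jd}|^2+\delta^4\sum_{i,j<d}|\tau_{ij}|^2$ with $\delta$ small.
\end{proof}

\begin{lem}\label{compose}
Let $\Psi$ be a volume preserving $C^1$ diffeomorphism of $\overline O$ such that $\theta=\|\Psi-\mathrm{id}\|_{C^1}$ is small. Then $\|(\cM\tau)\circ\Psi-\cM(\tau\circ\Psi)\|\le C\theta\|\tau\|$ for all $\tau\in L^2$.
\end{lem}

\begin{proof}
Let $v=\cS\tau$, and change variables in the identity $\int_O(\nabla v-pI+\kappa\tau):\nabla\varphi=0$, $\varphi\in H^1_0$. We find that $v\circ\Psi\in H_0^1$ and $p\circ\Psi$ solve the Stokes system with stress $\tau\circ\Psi$, up to errors of size $C\theta\|\tau\|$. These are measured in $H^{-1}$ for the momentum equation and in $L^2$ for the divergence. Therefore $\|v\circ\Psi-\cS(\tau\circ\Psi)\|_{H^1}\le C\theta\|\tau\|$. The lemma follows, since the coefficients of $\cN$ and $\cD$ are Lipschitz.
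\end{proof}

\subsection{Existence of solutions}
Let $Z=H\times L^2$. Drop the quadratic terms in \eqref{P1}--\eqref{P2} and take $h=0$. By the energy estimate for the Stokes equations and a contraction argument, data in $Z$ give a unique solution $(v,\tau)\in C([0,T];Z)$ with $v\in L^2(0,T;V)$. This defines a $C_0$-semigroup $e^{t\cA}$ on $Z$, which preserves each mode.

\begin{defi}\label{controller}
A \emph{finite dimensional controller} consists of real actuators $\phi_1,\dots,\phi_M\in C^\infty(\overline O)^d$ and a law
\begin{equation}\label{law}
\xi'=F_1\xi+F_2(v,\tau),\qquad h=F_3\xi+F_4(v,\tau),\qquad \xi(t)\in\mathbb R^n,
\end{equation}
where $F_1,F_3$ are real matrices and $F_2,F_4$ are bounded real linear maps on $Z$. It is a \emph{velocity controller in $O_0$} if $\phi_j\in C_c^\infty(O_0)^d$, $F_4=0$, and $F_2(v,\tau)$ depends only on the $M$ numbers $\int_Ov\cdot\phi_j$.
\end{defi}

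Static feedbacks of finite rank correspond to $n=0$. We write $X=(v,\tau,\xi)$ and
\[
\|X\|_m=\|v\|_{H^m}+\|\tau\|_{H^m}+|\xi| .
\]
The generator of the linearized closed loop system on $Z\times\mathbb R^n$ is denoted by $\cA_c$.

\begin{lem}\label{compact}
For $t>0$, the operators $(v,\tau)\mapsto e^{t\cA}(v,\tau)-(0,e^{t\cB}\tau)$ and $X\mapsto e^{t\cA_c}X-(0,e^{t\cB}\tau,0)$ are compact.
\end{lem}

\begin{proof}
By Theorem \ref{semigroup}(iii) it is enough to treat the first operator. With $w=v-\cS\tau$ the linearized equations become
\[
\tau_t=\cB\tau+\cD w,\qquad w_t+\rho^{-1}Aw=-\cS\tau_t-\PP(u_e\cdot\nabla v+v\cdot\nabla u_e).
\]
Since $\cS\tau_t=-\partial_1\cS(U\tau)+\cS(\cN\tau-\tau+\cD v)$, the right side of the second equation is bounded in $L^2(0,t;H)$ by the norm of the data. So $w(s)-e^{-sA/\rho}w(0)$ is bounded in $L^2(0,t;D(A))\cap H^1(0,t;H)$. Also $e^{-sA/\rho}:H\to V$ is compact for $s>0$, with norm at most $Cs^{-1/2}$. By the Aubin--Lions lemma, $w\in L^1(0,t;V)$ and $w(t)\in H$ depend compactly on the data. The same is then true of $v(t)=w(t)+\cS\tau(t)$ and of $\tau(t)-e^{t\cB}\tau(0)=\int_0^te^{(t-s)\cB}\cD w\,ds$.
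\end{proof}

Let $\cV_T$ be the space of $v\in C([0,T];D(A))\cap L^2(0,T;H^3)$ with $v_t\in C([0,T];H)\cap L^2(0,T;V)$. A \emph{strong solution} has $v\in\cV_T$, $\tau\in C([0,T];H^2)\cap C^1([0,T];H^1)$ and $\xi\in C^1[0,T]$. We abbreviate $L^p(0,T;H^m)$ to $L^pH^m$.

\begin{lem}\label{local}
Fix a finite dimensional controller and $T>0$. If $X_0\in D(A)\times H^2\times\mathbb R^n$ and $\varepsilon=\|X_0\|_2$ is small enough, then \eqref{P1}, \eqref{P2}, \eqref{law} has a unique strong solution on $[0,T]$. Its norm in the above spaces is at most $C_T\varepsilon$, and
\begin{equation}\label{linearize}
\|X(t)-e^{t\cA_c}X_0\|_0\le C_T\varepsilon^2,\qquad 0\le t\le T.
\end{equation}
\end{lem}

\begin{proof}
We follow the scheme of Guillop\'e and Saut \cite{GS}, which uses two linear estimates on $[0,T_0]$, $T_0\le1$. The solutions of $\rho v_t+Av=\PP f$ and of $\tau_t+(u_e+\bar v)\cdot\nabla\tau=g$, with $\bar v$ in the unit ball of $\cV_{T_0}$, satisfy
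\begin{align*}
\|v\|_{\cV_{T_0}}&\le C\big(\|v(0)\|_{H^2}+\|f(0)\|+\|f\|_{L^2H^1}+\|f_t\|_{L^2H^{-1}}\big),\\
\|\tau\|_{C([0,T_0];H^2)}&\le C\big(\|\tau(0)\|_{H^2}+\|g\|_{L^1H^2}\big).
\end{align*}
Take $\bar v$ with $\bar v(0)=v_0$ and $\|\bar v\|_{\cV_{T_0}}\le C_0\varepsilon\le1$. Solve \eqref{P2} and \eqref{law} with $\bar v$ in place of $v$. Then solve the Stokes equations with
\[
f=\kappa\dv\tau+\sum_jh_j\phi_j-\rho(u_e\cdot\nabla\bar v+\bar v\cdot\nabla u_e+\bar v\cdot\nabla\bar v).
\]
We have $\|f(0)\|\le C\varepsilon$ and $\|f\|_{L^\infty H^1}+\|f_t\|_{L^\infty H^{-1}}\le C(1+C_0)\varepsilon$. Hence $\|v\|_{\cV_{T_0}}\le C\varepsilon+CT_0^{1/2}(1+C_0)\varepsilon$. This is at most $C_0\varepsilon$ for suitable $C_0$ and $T_0$ independent of $\varepsilon$. The $L^2$ energy estimates for differences show that $\bar v\mapsto v$ has Lipschitz constant $CT_0^{1/2}$ in $L^\infty H\cap L^2V$. They yield a fixed point, and also uniqueness. Finitely many repetitions reach the time $T$. Finally, the quadratic terms in \eqref{P1}--\eqref{P2} have $L^2$ norm at most $C\|X\|_2^2$, and Duhamel's formula gives \eqref{linearize}.
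\end{proof}

\section{Spectral analysis of the wall modes}

A short wave near a wall sees a creeping Couette flow in a half space. In this section we study the resulting eigenvalue problem; it will be derived from the channel problem in Section 4.

Let $W\in\mathbb R$ and $\Re\sigma>-1$. On the half line $Y>0$ put $R=1+\sigma+iWY$, $b=\kappa/(R+\kappa)$ and
\begin{equation}\label{ops}
\begin{gathered}
\Delta_1=\partial_Y^2-1,\qquad L=2iW\partial_Y-2W^2,\qquad \cL=\Delta_1+L,\\
\cP=\Delta_1+\kappa R^{-1}\cL=(1-b)^{-1}(\Delta_1+bL).
\end{gathered}
\end{equation}

\begin{defi}\label{walldef}
A number $\sigma$ with $\Re\sigma>-1$ is a \emph{wall eigenvalue} for $W$ if $\cP\psi=\alpha e^{-Y}$ for some $\alpha\in\mathbb C$ and some nonzero $\psi\in H^2_0(0,\infty)$. Let $\cW$ be the set of numbers $\theta U'(0)$ and $\theta U'(1)$, where $\theta=\pm1$ if $d=2$ and $\theta\in[-1,1]$ if $d=3$. We define
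\begin{equation}\label{omega0}
\omega_0=\inf\Big(\{1\}\cup\{-\Re\sigma:\ \sigma\text{ is a wall eigenvalue for some }W\in\cW\}\Big).
\end{equation}
\end{defi}

If $\psi\in H_0^2$ and $\Delta_1\psi=\alpha e^{-Y}$, then testing with $e^{-Y}$ gives $\alpha=0$, and so $\psi=0$. In particular there is no wall eigenvalue for $W=0$. Complex conjugation changes $(W,\sigma)$ into $(-W,\bar\sigma)$. We therefore assume $W>0$ in this section.

\subsection{Reduction to a Riccati equation}
As for the Maxwell fluid \cite{GL,WRR}, there is an explicit solution. For $\psi_p=(R-1)e^{-Y}$ one finds $\Delta_1\psi_p=-2iWe^{-Y}$ and $\cL\psi_p=-2W(i+W)Re^{-Y}$. Thus $\cP\psi_p$ is a nonzero multiple of $e^{-Y}$. Hence $\sigma$ is a wall eigenvalue if and only if the equation $\cP\chi=0$ has a solution $\chi\in H^2(0,\infty)$ with the same Cauchy data at $Y=0$ as $\psi_p$.

Let $\chi\in H^2(0,\infty)$ be any nonzero solution of $\cP\chi=0$. Since $b\to0$ at infinity, $(|\chi|^2)''\ge|\chi|^2$ for large $Y$. By comparison, $\chi$ decays exponentially. So does $\chi'$, by interpolation, because $\chi''$ is bounded.

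In this section only, $t$ denotes the variable $\Im R=\Im\sigma+WY$, and a dot denotes $d/dt$. Set
\[
t_0=\Im\sigma,\quad \epsilon=\frac1W,\quad \nu=1+i\epsilon,\quad c=1+\Re\sigma+\kappa,\quad \Lambda=\frac c\kappa>1,\quad z=c+it .
\]
Then $b=\kappa/z$, and $b_1=\Re b$ satisfies
\begin{equation}\label{b1}
b=b_1\Big(1-\frac{it}c\Big),\qquad \frac1{b_1}=\Lambda\Big(1+\frac{t^2}{c^2}\Big).
\end{equation}
The equation for $\chi$ reads $\ddot\chi-\epsilon^2\chi+2b(i\dot\chi-\chi)=0$. Define
\[
Q=z^\kappa(\dot\chi+\epsilon\chi),\qquad P=iQ-2\nu z^\kappa\chi .
\]
These functions decay exponentially and have no common zero. Using $(z^\kappa)^{\textstyle\cdot}=ibz^\kappa$ we obtain
\[
\dot P=-\epsilon P+(b-2)Q,\qquad \dot Q=\epsilon Q-bP .
\]
Consequently
\begin{equation}\label{quad}
\frac d{dt}(P\bar Q)=(b-2)|Q|^2-\bar b|P|^2,\qquad \frac d{dt}|Q|^2=2\epsilon|Q|^2-2\Re(bP\bar Q),
\end{equation}
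and $q=P/Q=q_1+iq_2$ solves
\begin{equation}\label{riccati}
\dot q=b(1+q^2)-2\epsilon q-2,\qquad t\ge t_0 .
\end{equation}
At $Y=0$ we have $\psi_p=\sigma$ and $\dot\psi_p+\epsilon\psi_p=i$. Therefore $\sigma$ is a wall eigenvalue exactly when some such $\chi$ satisfies
\begin{equation}\label{disp}
q(t_0)=i+2i\nu\sigma .
\end{equation}

Let $r$ be the positive root of $1+r^2=2\Lambda(1+\epsilon r)$, and let $\mu=r-\epsilon$. Then
\begin{equation}\label{mur}
\mu r=(2\Lambda-1)(1+\epsilon r)>\Lambda>1 .
\end{equation}

\begin{lem}\label{halfplane}
For every nonzero solution $\chi\in H^2(0,\infty)$ of $\cP\chi=0$, we have $Q\ne0$ and $q_1>r$ on $[t_0,\infty)$.
\end{lem}

\begin{proof}
Let $J=\Re(P\bar Q)-r|Q|^2$. By \eqref{quad}, \eqref{b1} and the definition of $r$,
\[
\dot J=-b_1|P|^2+2r\Re(bP\bar Q)+(b_1-2-2\epsilon r)|Q|^2
=-b_1\Big|P-\frac{rz}cQ\Big|^2-\Big(\frac1\Lambda-b_1\Big)|Q|^2 .
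\]
This is negative for $t\neq0$. As $J\to0$ at infinity, $J>0$ everywhere.
\end{proof}

\subsection{Location of the wall eigenvalues}

\begin{thm}\label{wall}
For all $\kappa>0$ and $W\in\mathbb R$, every wall eigenvalue satisfies $\Re\sigma<-\frac12$.
\end{thm}

\begin{proof}
Suppose that $\Re\sigma\ge-\frac12$. Then \eqref{disp} gives
\[
q_1(t_0)=-2t_0-2\epsilon\Re\sigma\le\epsilon-2t_0,\qquad q_2(t_0)=1+2\Re\sigma-2\epsilon t_0\ge-2\epsilon t_0 .
\]
Since $q_1(t_0)>r$, we have $t_0<t_1:=-\mu/2<0$, and hence $q_2(t_0)>0$. We shall trap $q$ in a moving half plane, in a way that is incompatible with the decay of $P$ and $Q$.

\emph{Step 1: the interval $[t_0,t_1]$.} At a zero of $q_2$ with $t<0$, equation \eqref{riccati} gives $\dot q_2=(1+q_1^2)\Im b>0$. So $q_2>0$ on $[t_0,t_1]$. Next consider
\[
F=\Im\big(z(q-\epsilon+2t)\big)=cq_2+t(q_1-\epsilon+2t).
\]
We have $F(t_0)>0$. Since $zb=\kappa$,
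\[
\dot F=(q_1-\epsilon+2t)+2\kappa q_1q_2-2\epsilon\Im(zq).
\]
At a zero of $F$ in $[t_0,t_1]$ we have $q_1-\epsilon+2t=-cq_2/t>0$ and $\Im(zq)=t(\epsilon-2t)<0$, so that $\dot F>0$. Hence $F$ has no first zero, and $F(t_1)>0$.

\emph{Step 2: the interval $[t_1,\infty)$.} Let
\[
G=cq_2-(t+\mu)q_1+\tfrac12\mu r .
\]
Then $G(t_1)=F(t_1)>0$. Put $a=q_1-r>0$ and $s=2t+\mu\ge0$. We differentiate
\[
G|Q|^2=c\Im(P\bar Q)-(t+\mu)\Re(P\bar Q)+\tfrac12\mu r|Q|^2
\]
by means of \eqref{quad} and \eqref{b1}, and obtain
\begin{align}
|Q|^{-2}\frac d{dt}\big(G|Q|^2\big)
&=b_1\Big[\mu|q|^2-s-\mu r\Big(q_1+\frac{tq_2}c\Big)\Big]+2t+2\mu-q_1+\epsilon\mu r\notag\\
&=b_1\mu\Big[q_1a+q_2\Big(q_2-\frac{rt}c\Big)\Big]-a+(1-b_1)s+\epsilon(\mu r-1).\label{Gdot}
\end{align}
The last two terms are nonnegative. As long as $G\ge0$,
\[
cq_2\ge(t+\mu)a+\tfrac12rs,\qquad cq_2-rt\ge(t+\mu)a+\tfrac12r\mu .
\]
All terms on the right are nonnegative, and $t+\mu\ge|t|$. Multiplying the two inequalities and keeping only the cross terms gives
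\[
cq_2(cq_2-rt)\ge ra(t+\mu)^2\ge rat^2 .
\]
So the bracket in \eqref{Gdot} is at least $ra(1+t^2/c^2)=ra/(\Lambda b_1)$. By \eqref{mur}, the whole expression \eqref{Gdot} is at least $(\mu r/\Lambda-1)a>0$.

Therefore $G|Q|^2$ stays positive and increases on $[t_1,\infty)$. But it tends to zero, because $P$ and $Q$ decay exponentially. This is a contradiction.
\end{proof}

The constant $\frac12$ is optimal, since the Gorodtsov--Leonov mode survives the addition of a little solvent.

\begin{prop}\label{GLlimit}
Fix $W>0$. For all large $\kappa$ there is a wall eigenvalue $\sigma_\kappa$, and it can be chosen so that
\[
\lim_{\kappa\to\infty}\Re\sigma_\kappa=-\frac12-\frac1{2\sqrt{1+W^2}} .
\]
\end{prop}

\begin{proof}
The map $\Delta_1+bL:H^2\cap H^1_0\to L^2$ is a compact perturbation of an isomorphism. It is injective, because a nonzero solution with $\chi(0)=0$ would have $q(t_0)=i$, contrary to Lemma \ref{halfplane}. So the $H^2$ solutions of $\cP\chi=0$ are the multiples of a single solution with $\chi(0)=1$, which is holomorphic in $\sigma$.

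The corresponding value $q(t_0)$ is a holomorphic function $q_\kappa(\sigma)$ on $\{\Re\sigma>-1\}$ with positive real part. Translation in $Y$ shows that $q(t_0+s)=q_\kappa(\sigma+is)$. Thus $q_\kappa$ solves \eqref{riccati} along vertical lines, with $b=\kappa/(\kappa+1+\sigma)$.

By Montel's theorem the $q_\kappa$ form a normal family. Any limit as $\kappa\to\infty$ takes values in $\{\Re q\ge0\}\cup\{\infty\}$, and along vertical lines it solves $\dot q=q^2-2\epsilon q-1$ on the Riemann sphere. Every solution of this equation, except the constant $\epsilon+|\nu|$, tends to $\epsilon-|\nu|<0$ as $t\to\infty$. Hence $q_\kappa\to\epsilon+|\nu|$ locally uniformly. By Hurwitz's theorem, \eqref{disp} has a root which tends to the root of $\epsilon+|\nu|=i+2i\nu\sigma$. The latter is $\sigma=-\frac12-\frac{\epsilon+i}{2|\nu|}$, and $\epsilon/|\nu|=(1+W^2)^{-1/2}$.
\end{proof}

\section{Spectral analysis of the linearized system}

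We now show that the wall modes and the relaxation of the stress determine the essential growth bound. For a mode $k$ and $\Re\lambda>-1$, put
\[
R=\lambda+1+ik_1U(y),\qquad \cG v=(R-\cN)^{-1}\cD v .
\]
In this mode $\lambda-\cB=R-\cN-\cD\cS$. Therefore
\begin{equation}\label{equiv}
(\lambda-\cB)\cG v=\cD(v-\cS\cG v),\qquad \tau-\cG\cS\tau=(R-\cN)^{-1}(\lambda-\cB)\tau .
\end{equation}

\subsection{Short waves}
Fix $\gamma<1$. In this subsection the constants are uniform for $\Re\lambda\ge-\gamma$ and for large $\ell=|k|$. Let $\hat k=k/\ell$ and $Y=\ell y\in(0,\ell)$. We represent a stress as $e^{ik\cdot x'}\tau(Y)$ and a velocity as $\ell^{-1}e^{ik\cdot x'}v(Y)$. Norms of these profiles are taken in the variable $Y$, and primes on them denote $\partial_Y$.

The gradient becomes $(i\hat k,\partial_Y)$, and the Stokes system keeps its form. Hence $\cS:L^2\to H^1$ and $\cD,\cG:H^1\to L^2$ are uniformly bounded. Let
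\[
W(Y)=\hat k_1U'(Y/\ell),\qquad\text{so that}\qquad \partial_YR=iW,\quad \partial_YW=O(\ell^{-1}),\quad \Re R\ge1-\gamma .
\]
We define $b$, $L$, $\cL$ and $\cP$ as in \eqref{ops}, with these $R$ and $W$. Then $\cL=\Sigma_e:\nabla^2$, and $R^{-1}$, $b$ and their derivatives are uniformly bounded. Every $v\in V$ in the mode $k$ has the form
\[
v=i\psi'\hat k+\zeta\hat k^\perp+\psi e_d,\qquad \psi\in H^2_0(0,\ell),\quad\zeta\in H^1_0(0,\ell),
\]
where $\hat k^\perp$ is a horizontal unit vector orthogonal to $k$. If $d=2$, the component along $\hat k^\perp$ is absent here and below.

\begin{lem}\label{reduce}
For large $\ell$ the following statements hold.
\begin{itemize}
\item[(i)] Up to an error $O(\ell^{-1}\|v\|_{H^1})$, the quantity $\|v-\cS\cG v\|_{H^1}$ is bounded above and below by constant multiples of
\begin{equation}\label{defect}
\|\Delta_1\cP\psi\|_{H^{-2}}+\|\cP\zeta+\kappa\hat k_1^\perp U'R^{-2}\cL\psi\|_{H^{-1}} .
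\end{equation}
\item[(ii)] For $m=1,2$, the map $\cP:H^m\cap H^1_0\to H^{m-2}$ is invertible, and its inverse is uniformly bounded.
\end{itemize}
\end{lem}

\begin{proof}
(i) For any symmetric $\tau$ we have $\tau\nabla R=iW\tau e_d=\dv(\tau N^T)$. Hence
\[
\dv\big((R-\cN)\tau\big)=(R-N)\dv\tau-(\partial_YN)\tau e_d .
\]
Write $\simeq$ for equality up to terms of $L^2$ norm $O(\ell^{-1}\|v\|_{H^1})$. Since $\dv v=0$, we have $\dv\cD v\simeq\cL v$. It follows that $\dv\cG v\simeq(R^{-1}+R^{-2}N)\cL v$. The components of $f=\Delta_1v+\kappa\dv\cG v$ are therefore
\[
f_d\simeq\cP\psi,\qquad \hat k\cdot f\simeq i\cP\psi'+\kappa WR^{-2}\cL\psi\simeq i(\cP\psi)',\qquad
\hat k^\perp\cdot f\simeq\cP\zeta+\kappa\hat k^\perp_1U'R^{-2}\cL\psi .
\]
Now $\|v-\cS\cG v\|_{H^1}$ is the norm of $f$ as a functional on the divergence free fields in $H_0^1$. On the field $i\varphi'\hat k+\varphi e_d$, with $\varphi\in H^2_0$, the principal part of $f$ takes the value $-\langle\cP\psi,\Delta_1\varphi\rangle$. This gives the first term of \eqref{defect}. The fields parallel to $\hat k^\perp$ give the second.

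(ii) The map is Fredholm of index zero, so an a priori bound is enough. Given $\zeta\in H^m\cap H^1_0$, let $\zeta_0\in H^1_0$ solve $\Delta_1\zeta_0=(1-b)\cP\zeta$. Then $\|\zeta_0\|_{H^m}\le C\|\cP\zeta\|_{H^{m-2}}$. The difference $\zeta_1=\zeta-\zeta_0$ satisfies $\Delta_1\zeta_1=-bL\zeta$. So it lies in $H^2\cap H^1_0$, and
\begin{equation}\label{zeta1}
R\Delta_1\zeta_1+\kappa\cL\zeta_1=-\kappa L\zeta_0 .
\end{equation}
Let $\mathfrak q(\varphi)=\int_0^\ell\big(|\varphi'+iW\varphi|^2+(1+W^2)|\varphi|^2\big)$. Integration by parts, using only that $\zeta_1$ vanishes at the end points, gives
\[
\Re\langle\cL\zeta_1,\Delta_1\zeta_1\rangle=\mathfrak q(\zeta_1')+\mathfrak q(\zeta_1)+O(\ell^{-1}\|\zeta_1\|_{H^1}^2)\ge0 .
\]
Testing \eqref{zeta1} with $\Delta_1\zeta_1$ now yields $(1-\gamma)\|\Delta_1\zeta_1\|\le C\|\zeta_0\|_{H^1}$. Hence $\|\zeta_1\|_{H^2}\le C\|\zeta_0\|_{H^1}$.
\end{proof}

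\subsection{The essential growth bound}
The norms in the next statement are those of the original variables.

\begin{prop}\label{short}
\begin{itemize}
\item[(i)] Let $0\le\gamma<1$, and assume that no $W\in\cW$ has a wall eigenvalue with $\Re\sigma\ge-\gamma$. Then there are $K$ and $\gamma'>\gamma$ such that
\begin{equation}\label{high}
\|e^{t\cB}(I-\Pi_K)\|\le Ce^{-\gamma't},\qquad t\ge0 .
\end{equation}
\item[(ii)] Let $\sigma$ be a wall eigenvalue for some $W\in\cW$. Then there are tensors $\tau_n$ in modes $k_n$, with $|k_n|\to\infty$, such that $\|\tau_n\|=1$, $\|\tau_n\|_{H^2}\le C|k_n|^2$, and $\|e^{t\cB}\tau_n\|\to e^{t\Re\sigma}$ for each $t\ge0$.
\end{itemize}
\end{prop}

\begin{proof}
We work in the scaled variables.

(i) We claim that, for $\Re\lambda\ge-\gamma$ and large $|k|$,
\begin{equation}\label{claim}
\|v\|_{H^1}\le C\|v-\cS\cG v\|_{H^1}.
\end{equation}
Otherwise there are $\lambda_n$, $k_n$ and $v_n$, with $\ell_n\to\infty$ and $\|v_n\|_{H^1}=1$, for which \eqref{defect} tends to zero. The orthogonal complement of $\Delta_1H^2_0$ in $L^2(0,\ell)$ is spanned by $e^{-Y}$ and $e^{Y-\ell}$. Hence
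\[
\cP_n\psi_n=\alpha_ne^{-Y}+\tilde\alpha_ne^{Y-\ell_n}+o(1)\quad\text{in }L^2,
\]
with bounded $\alpha_n$ and $\tilde\alpha_n$. Lemma \ref{reduce}(ii), applied first to $\zeta_n$ and then to $\psi_n$, gives
\[
1\le C\|\psi_n\|_{H^2}+o(1)\le C(|\alpha_n|+|\tilde\alpha_n|)+o(1).
\]
The reflection $y\mapsto1-y$ does not change $\cW$. After passing to a subsequence we may therefore assume that $\alpha_n\to\alpha\neq0$ and $W_n(0)\to W\in\cW$. We may also assume that $\psi_n$, extended by zero, converges weakly to some $\psi\in H^2_0(0,\infty)$, and that $R_n(0)$ converges or tends to infinity.

If $R_n(0)\to\infty$, then $R_n^{-1}\to0$ locally uniformly, and $\Delta_1\psi=\alpha e^{-Y}$. We have seen that this forces $\alpha=0$. If $R_n(0)\to1+\sigma$, then $R_n\to1+\sigma+iWY$ locally uniformly, and $\cP\psi=\alpha e^{-Y}$. So $\sigma$ is a wall eigenvalue with $\Re\sigma\ge-\gamma$. Both cases are impossible, and \eqref{claim} follows.

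Now let $f=(\lambda-\cB)\tau$ and $v=\cS\tau$. By \eqref{equiv}, $\|\tau-\cG v\|\le C\|f\|$, and so $\|v-\cS\cG v\|_{H^1}\le C\|f\|$. Then \eqref{claim} gives $\|\tau\|\le C\|f\|$. On a single mode $\cB$ is bounded, and the boundary of its spectrum consists of approximate eigenvalues. Thus the half plane $\Re\lambda\ge-\gamma$ lies in the resolvent set, with a bound which is uniform in $\lambda$ and in $|k|>K$. Theorem \ref{semigroup}(i) gives \eqref{high}.

(ii) By reflection we may assume that $W=\theta U'(0)$. Let $\psi$ be as in Definition \ref{walldef}. By its equation, all derivatives of $\psi$ belong to $L^2$. Choose modes with $\ell_n\to\infty$ and $\hat k_{n,1}\to\theta$, and let $\lambda_n=\sigma-ik_{n,1}U(0)$. Put $\psi_n(Y)=\psi(Y)\varphi(Y/\ell_n)$, where $\varphi$ is smooth, equals $1$ near $0$ and vanishes near $1$. By dominated convergence, $\cP_n\psi_n-\alpha e^{-Y}\to0$ in $L^2$. So the first term of \eqref{defect} tends to zero.

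By Lemma \ref{reduce}(ii) we can choose $\zeta_n$ so that the second term vanishes. The $\zeta_n$ are bounded in $H^2$, and by their equation in $H^3$. Hence $v_n$ is bounded in $H^3$, $\tau_n=\cG v_n$ is bounded in $H^2$, and $v_n-\cS\tau_n\to0$ in $H^1$. In particular $\|\tau_n\|$ stays away from zero. By \eqref{equiv}, $(\lambda_n-\cB)\tau_n\to0$, and therefore $e^{t\cB}\tau_n-e^{t\lambda_n}\tau_n\to0$. It remains to return to the original variables and normalize.
\end{proof}

\begin{thm}\label{essthm}
For all $\rho,\kappa>0$ and $U\in C^\infty[0,1]$, we have $\ess(\cA)=-\omega_0$ and $\frac12<\omega_0\le1$.
\end{thm}

\begin{proof}
By Lemma \ref{compact}, $\ess(\cA)=\ess(\cB)$. Every tensor $a(y)e_1\otimes e_1$ satisfies $\cB\tau=-\tau$, so $\ess(\cB)\ge-1$. The sequence in Proposition \ref{short}(ii) tends weakly to zero, so $\ess(\cB)\ge\Re\sigma$ for each wall eigenvalue occurring in \eqref{omega0}. Thus $\ess(\cB)\ge-\omega_0$.

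Let $\gamma$ satisfy the hypothesis of Proposition \ref{short}(i). By Lemma \ref{normal}, on the range of $\Pi_K$ the operator $\cB$ is a compact perturbation of $-U\partial_1+E$. The semigroup of the latter is $O(e^{-\beta t})$ for each $\beta<1$. Together with \eqref{high}, this gives $\ess(\cB)<-\gamma$.

By Theorem \ref{wall} we may take $\gamma=\frac12$, which shows that $\omega_0>\frac12$. We may also take any $\gamma\in[0,\omega_0)$, which shows that $\ess(\cB)\le-\omega_0$.
\end{proof}

\section{Internal stabilization of the linearized system}

Fix $0<\gamma<\omega_0$ and a nonempty open set $O_0\subset O$. By Theorems \ref{essthm} and \ref{semigroup}(ii), $\cA$ has finitely many eigenvalues with $\Re\lambda\ge-\gamma$. Let $M(\gamma)$ be the largest of their geometric multiplicities. If there are no such eigenvalues we put $M(\gamma)=0$, and no control is needed. We begin with a unique continuation property.

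\begin{lem}\label{UC}
Let $\Re\lambda\ge-\gamma$, and let $(v,\tau)$ belong to $\ker(\lambda-\cA)$ or to $\ker(\bar\lambda-\cA^*)$. If $v=0$ in $O_0$, then $(v,\tau)=0$.
\end{lem}

\begin{proof}
Both kernels are finite dimensional and invariant under the Fourier projections. So $v$ is a trigonometric polynomial in $x'$, and each of its coefficients vanishes on an interval of values of $y$. We may thus assume that $(v,\tau)$ is in a single mode $k$. In that mode consider the ordinary differential operator
\[
\cT\varphi=\rho(\lambda\varphi+u_e\cdot\nabla\varphi+\varphi\cdot\nabla u_e)-\Delta\varphi-\kappa\dv\cG\varphi .
\]
In the first case $\tau=\cG v$ and $\cT v+\nabla p=0$. In the second case, $(v,\tau)$ is orthogonal to $(\lambda-\cA)(\varphi,\cG\varphi)=(\rho^{-1}\PP\cT\varphi,0)$ for every smooth $\varphi\in V$ in the mode $k$. Hence $\cT^*v+\nabla p=0$, where $\cT^*$ is the formal adjoint.

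Let $a$ be a horizontal vector and $n=\Sigma_ee_d$. Since $(\cN\tau)e_d=U'\tau_{dd}e_1$ for all $\tau$, we have
\[
\big[(R-\cN)^{-1}(a\otimes n+n\otimes a)\big]e_d=R^{-1}a .
\]
So the horizontal block of the coefficient of $\partial_y^2$ in $\cT$ is $-(1+\kappa/R)I$, which is invertible because $\Re R>0$. The corresponding block of $\cT^*$ is its complex conjugate.

Let $v_h$ be the horizontal part of $v$. Incompressibility gives $\partial_yv_d=-ik\cdot v_h$. The horizontal equations can then be solved for $\partial_y^2v_h$, and the vertical equation for $\partial_yp$. Thus $(v_h,\partial_yv_h,v_d,p)$ solves a linear first order system with smooth coefficients. It vanishes on an interval, after a constant is subtracted from $p$ if $k=0$. Therefore $v=0$.

In the first case $\tau=\cG v=0$. In the second case $\tau$ is orthogonal to $(R-\cN)\tilde\tau$ for all smooth $\tilde\tau$ in the mode $k$, so again $\tau=0$.
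\end{proof}

The choice of actuators below is the usual application of the Fattorini--Hautus test \cite{BaTa}. The passage to a finite dimensional observer is also a classical idea; compare Schumacher \cite{Sch}.

\begin{thm}\label{linear}
There is a velocity controller in $O_0$, with $M=M(\gamma)$ actuators, such that for some $\gamma'>\gamma$
\begin{equation}\label{lindecay}
\|e^{t\cA_c}X_0\|_0\le Ce^{-\gamma't}\|X_0\|_0,\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Take a basis $(v_i,\tau_i)$, $1\le i\le m\le M$, of one of the nonzero kernels in Lemma \ref{UC}. The $v_i$ are linearly independent on $O_0$. So $\det(\int_Ov_i\cdot\phi_j)_{i,j\le m}$ is a nonzero polynomial in the real fields $\phi_1,\dots,\phi_M\in C_c^\infty(O_0)^d$. There are finitely many kernels, and we choose the $\phi_j$ so that none of these determinants vanishes. Put
\[
Bh=\Big(\rho^{-1}\PP\sum_jh_j\phi_j,\,0\Big),\qquad \Gamma(v,\tau)=\Big(\int_Ov\cdot\phi_j\Big)_{j\le M}.
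\]

Let $Z=Z_u\oplus Z_s$ be the real spectral decomposition given by Theorem \ref{semigroup}(ii), with $Z_u$ finite dimensional. Split $z=(v,\tau)$, $\cA$ and $B$ accordingly. Choose $\gamma<\gamma'<\gamma''$ with $\|e^{t\cA_s}\|\le Ce^{-\gamma''t}$. By the Hautus test, $(\cA_u,B_u)$ is controllable and $(\cA_u,\Gamma|_{Z_u})$ is observable. So there are real maps $K_0$ and $L_0$ for which $\cA_u+B_uK_0$ and $\cA_u+L_0\Gamma$ have their spectra in $\{\Re\lambda<-\gamma''\}$.

Let $G(t)=\Gamma e^{t\cA_s}B_s$. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$. For any $\delta>0$ we can therefore find real matrices $G_1,\dots,G_J$ such that
\[
\tilde G(t)=\sum_{j=1}^Je^{-(\gamma'+j)t}G_j\qquad\text{satisfies}\qquad\int_0^\infty e^{\gamma't}|\tilde G-G|\,dt\le\delta .
\]
The controller has the state $\xi=(\xi_0,\xi_1,\dots,\xi_J)\in Z_u\times(\mathbb R^M)^J$ and the law
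\begin{gather*}
h=K_0\xi_0,\qquad \xi_j'=-(\gamma'+j)\xi_j+h\quad(j\ge1),\\
\xi_0'=\cA_u\xi_0+B_uh+L_0\Big(\Gamma\xi_0+\sum_{j\ge1}G_j\xi_j-\Gamma z\Big).
\end{gather*}
Let $e=\xi_0-z_u$ and $f=\sum_{j\ge1}G_j\xi_j-\Gamma z_s$. Then
\[
e'=(\cA_u+L_0\Gamma)e+L_0f,\qquad z_u'=(\cA_u+B_uK_0)z_u+B_uK_0e,\qquad h=K_0(z_u+e),
\]
and $f=(\tilde G-G)*h+O(e^{-\gamma't}\|X_0\|_0)$. Writing $[f]=\sup_{t\le T}e^{\gamma't}|f(t)|$, we obtain
\[
[e]+[z_u]+[h]\le C_1(\|X_0\|_0+[f]),\qquad [f]\le\delta[h]+C_\delta\|X_0\|_0 .
\]
The constants do not depend on $T$, and $C_1$ does not depend on $\delta$. With $\delta=1/(2C_1)$ we conclude that $e$, $z_u$ and $h$ are $O(e^{-\gamma't}\|X_0\|_0)$. The same bound for $z_s$ and the $\xi_j$ follows from Duhamel's formula.
\end{proof}

\begin{rem}
The number of actuators in Theorem \ref{linear} is minimal. With fewer than $M(\gamma)$, some eigenvector of $\cA^*$ with $\Re\lambda\ge-\gamma$ is orthogonal to the range of $B$, and the eigenvalue persists in the closed loop.
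\end{rem}

\section{Internal stabilization of the nonlinear system}

We say that a finite dimensional controller \emph{stabilizes the flow \eqref{steady} with rate $\gamma$} if there are $C,\varepsilon_0>0$ with the following property. For every $X_0=(v_0,\tau_0,\xi(0))\in D(A)\times H^2\times\mathbb R^n$ with $\|X_0\|_2\le\varepsilon_0$, the closed loop system \eqref{P1}, \eqref{P2}, \eqref{law} has a unique global strong solution, and
\begin{equation}\label{decay}
\|u(t)-u_e\|_{H^2}+\|\Sigma(t)-\Sigma_e\|_{H^2}+|\xi(t)|\le Ce^{-\gamma t}\|X_0\|_2,\qquad t\ge0 .
\end{equation}

\begin{thm}[Main Theorem]\label{main}
Let $d\in\{2,3\}$, $\rho>0$, $\kappa>0$ and $U\in C^\infty[0,1]$. Let $\omega_0\in(\frac12,1]$ be given by \eqref{omega0}.
\begin{itemize}
\item[(i)] For every $0<\gamma<\omega_0$ and every nonempty open set $O_0\subset O$, there is a velocity controller in $O_0$, with $M(\gamma)$ actuators, which stabilizes the flow \eqref{steady} with rate $\gamma$. In particular this holds for $\gamma=\frac12$.
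\item[(ii)] If $\gamma>\omega_0$, no finite dimensional controller in the sense of Definition \ref{controller} stabilizes the flow with rate $\gamma$.
\end{itemize}
\end{thm}

The term $v\cdot\nabla\tau$ loses a derivative, so (i) does not follow from Theorem \ref{linear} by the usual fixed point argument. We use instead an inequality between a strong and a weak norm, of the type introduced by Doeblin and Fortet in the theory of Markov chains. Fix $\gamma<\omega_0$ and the controller of Theorem \ref{linear}. Choose $\gamma'\in(\gamma,1)$ and $K$ so that \eqref{high} and \eqref{lindecay} both hold.

\begin{lem}\label{twonorm}
There is a constant $C_*$ such that, for every $T>0$ and every $X_0\ne0$ with $\varepsilon=\|X_0\|_2$ small enough in terms of $T$,
\[
\|X(T)\|_2\le C_*e^{-\gamma'T}\varepsilon+C_T\,\varepsilon\,\eta^{1/4},\qquad\text{where}\quad\eta=\varepsilon+\frac{\|X_0\|_0}{\varepsilon}.
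\]
\end{lem}

\begin{proof}
In this proof $C$ is independent of $T$, and $0\le t\le T$. We call a quantity \emph{negligible} if it is bounded by $C_T\varepsilon\eta^{1/4}$. Since $\varepsilon\le\eta\le2$, the quantities $\varepsilon^2$ and $\varepsilon\eta^{1/2}$ are negligible. By Lemma \ref{local} and interpolation,
\begin{equation}\label{low}
\|X(t)\|_0\le C_T\varepsilon\eta,\qquad \|X(t)\|_1\le C_T\varepsilon\eta^{1/2}.
\end{equation}

\emph{Step 1: the velocity.} Let $w=v-\cS\tau$ and $A_1=\rho^{-1}A+1$. Then $w_t+A_1w=f$, where
\[
f=w-\cS\tau_t-\PP\Big(u_e\cdot\nabla v+v\cdot\nabla u_e+v\cdot\nabla v-\rho^{-1}\sum_jh_j\phi_j\Big).
\]
Equation \eqref{P2} gives $\|\tau_t\|\le C\|X\|_1$, and its time derivative gives $\|\tau_{tt}\|_{L^2L^2}\le C_T\varepsilon$. With Lemma \ref{local}, \eqref{stokes} and \eqref{low} we get
\[
\|f\|_{L^2H^2}+\|f_t\|_{L^2L^2}\le C_T\varepsilon,\qquad \|f\|_{L^\infty L^2}\le C_T\varepsilon\eta^{1/2}.
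\]
In particular $\|f\|_{L^2H^1}$ is negligible. Write $w=w^0+w^1$ with $w^0(t)=e^{-tA_1}w(0)$. Then
\begin{equation}\label{w0}
\|w^0(t)\|_{H^2}+t^{1/2}\|w^0(t)\|_{H^3}\le Ce^{-t}\varepsilon,
\end{equation}
and
\[
w^1_t=e^{-tA_1}f(0)+\int_0^te^{-(t-s)A_1}f_t(s)\,ds .
\]
The first term has norm at most $C\|f(0)\|$ in $L^2V$. By maximal regularity, the second term is bounded by $C_T\varepsilon$ in $L^2D(A)$. It is also bounded by $C_T\varepsilon\eta^{1/2}$ in $L^2H$, because $\|w^1_t\|_{L^2H}\le C\|f\|_{L^2H}$. By interpolation, $\|w^1_t\|_{L^2V}$ is negligible. Stokes regularity for $A_1w^1=f-w^1_t$ shows that $\|w^1\|_{L^2H^3}$ is negligible. These two bounds imply that $\|w^1\|_{L^\infty H^2}$ is negligible.

\emph{Step 2: the differentiated stress equation.} With $u=u_e+v$, equation \eqref{P2} reads
\[
\tau_t+u\cdot\nabla\tau=\cM\tau+\cD w+\nabla v\,\tau+\tau\nabla v^T .
\]
For $|\alpha|=2$, the tensor $g=\partial^\alpha\tau$ therefore satisfies
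\begin{equation}\label{geq}
g_t+u\cdot\nabla g=\partial^\alpha\cM\tau-[\partial^\alpha,U\partial_1]\tau+f_\alpha,
\end{equation}
where $f_\alpha=\partial^\alpha(\cD w+\nabla v\,\tau+\tau\nabla v^T)-[\partial^\alpha,v\cdot\nabla]\tau$. Since $d\le3$,
\[
\|f_\alpha\|\le C\|w\|_{H^3}+C\|v\|_{H^3}\|\tau\|_{H^2}.
\]
By Step 1 and the inequality $\gamma'<1$,
\begin{equation}\label{forcing}
\int_0^te^{-\gamma'(t-s)}\|f_\alpha(s)\|\,ds\le Ce^{-\gamma't}\varepsilon+\text{negligible}.
\end{equation}
The field $u$ lies in $L^1(0,T;C^1)$, is divergence free and is tangent to $\partial O$. So \eqref{geq} can be integrated along its flow $\Phi_t$, which preserves volume.

\emph{Step 3: two horizontal derivatives.} Let $g=\partial_i\partial_j\tau$ with $i,j<d$. The right side of \eqref{geq} is then $\cM g+f_\alpha$. Let $\Phi^e_t$ be the flow of $u_e$, and let $\Psi_t=\Phi_t\circ(\Phi_t^e)^{-1}$. By Gronwall's lemma, $\|\Psi_t-\mathrm{id}\|_{C^1}\le C_T\varepsilon$. The tensor $\tilde g=g\circ\Psi_t$ has the same $L^2$ norm as $g$, and it satisfies
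\[
\tilde g_t=\cB\tilde g+f_\alpha\circ\Psi_t+\big[(\cM g)\circ\Psi_t-\cM\tilde g\big].
\]
By Lemma \ref{compose} the bracket has norm at most $C_T\varepsilon^2$. So \eqref{high} and \eqref{forcing} give
\[
\|(I-\Pi_K)\tilde g(t)\|\le Ce^{-\gamma't}\varepsilon+\text{negligible}.
\]
By the chain rule, $\|\tilde g-\partial_i((\partial_j\tau)\circ\Psi_t)\|\le C_T\varepsilon^2$. Hence $\|\Pi_K\tilde g\|\le K\|\tau\|_{H^1}+C_T\varepsilon^2$, which is negligible by \eqref{low}. Thus
\begin{equation}\label{gbound}
\|g(t)\|\le Ce^{-\gamma't}\varepsilon+\text{negligible}.
\end{equation}

\emph{Step 4: vertical derivatives.} Let $g=\partial_y\partial_j\tau$ with $j<d$. Apply \eqref{ME} with $m=0$ to $\partial_j\tau$. It shows that the right side of \eqref{geq} is $Eg+f_\alpha+\tilde f$, where
\[
\|\tilde f\|\le C\big(\|\tau\|_{H^1}+\|\nabla'\nabla'\tau\|\big).
\]
Use the inner product of Lemma \ref{normal}, with $\gamma'<\beta<1$, along the flow $\Phi_t$. We obtain
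\[
\|g(t)\|\le Ce^{-\beta t}\varepsilon+C\int_0^te^{-\beta(t-s)}\big(\|f_\alpha\|+\|\tilde f\|\big)\,ds .
\]
By \eqref{low}, \eqref{forcing} and Step 3, this $g$ satisfies \eqref{gbound}.

Finally let $g=\partial_y^2\tau$. Then \eqref{ME} with $m=1$ gives the same decomposition, with $\|\tilde f\|\le C(\|\tau\|_{H^1}+\|\nabla'\tau\|_{H^1})$. The derivatives occurring here have already been estimated, so \eqref{gbound} holds again.

We have shown that $\|\tau(T)\|_{H^2}\le Ce^{-\gamma'T}\varepsilon+\text{negligible}$. The same bound for $v=w^0+w^1+\cS\tau$ follows from Step 1 and \eqref{stokes}. The quantity $|\xi(T)|$ is negligible by \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Enlarge $C_*$ so that it also exceeds the constant in \eqref{lindecay}. Fix $T$ such that $C_*e^{-\gamma'T}\le\theta/4$, where $\theta=e^{-\gamma T}$. By Young's inequality, $C_T\eta^{1/4}\le\theta/4+C'\eta$ for some constant $C'$. After enlarging $C'$, Lemma \ref{twonorm} and \eqref{linearize} give
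\[
\|X(T)\|_2\le\tfrac\theta2\,\varepsilon+C'\|X_0\|_0+C'\varepsilon^2,\qquad
\|X(T)\|_0\le\tfrac\theta4\|X_0\|_0+C'\varepsilon^2 .
\]
The norm $\|X\|_\sharp=\|X\|_2+(2C'/\theta)\|X\|_0$ is equivalent to $\|X\|_2$. For small $\varepsilon$ the two inequalities yield
\[
\|X(T)\|_\sharp\le\theta\|X_0\|_\sharp .
\]
Thus the time $T$ map sends a small ball of this norm into itself. The solution is global, and $\|X(jT)\|_\sharp\le e^{-\gamma jT}\|X_0\|_\sharp$ for all $j\ge0$. Lemma \ref{local} controls the intermediate times, and \eqref{decay} follows.

(ii) Suppose that some controller stabilizes the flow with a rate $\gamma>\omega_0$. Choose a smooth $a(y)\not\equiv0$ such that the finite rank maps $F_2$ and $F_4$ vanish on $(0,a\,e_1\otimes e_1)$. Then $v=0$, $\xi=0$, $\tau=\varepsilon e^{-t}a\,e_1\otimes e_1$ is an exact solution of the nonlinear closed loop system. Hence $\gamma\le1$. By \eqref{omega0}, some $W\in\cW$ then has a wall eigenvalue $\sigma$ with $\Re\sigma>-\gamma$.

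Apply \eqref{decay} to the data $\varepsilon X_0$, divide by $\varepsilon$ and let $\varepsilon\to0$. By \eqref{linearize} and weak lower semicontinuity,
\[
\|e^{t\cA_c}X_0\|_2\le Ce^{-\gamma t}\|X_0\|_2
\]
for all real, and hence all complex, $X_0\in D(A)\times H^2\times\mathbb C^n$. Take $X_0=(0,\tau_m,0)$, where $(\tau_m)$ is the sequence of Proposition \ref{short}(ii). The right side is at most $Ce^{-\gamma t}|k_m|^2$. Since $\tau_m$ tends weakly to zero, Lemma \ref{compact} shows that the stress component of $e^{t\cA_c}X_0$ is $e^{t\cB}\tau_m+o(1)$ in $L^2$. Projecting onto the mode $k_m$, we see that the left side is at least $C^{-1}|k_m|^2(e^{t\Re\sigma}-o(1))$. Letting $m\to\infty$ gives $e^{t\Re\sigma}\le Ce^{-\gamma t}$ for all $t>0$, which is false.
\end{proof}

\section{Application to Poiseuille and Couette flows}

Let $\mathrm{Wi}>0$. Plane Poiseuille flow has the profile $U=\mathrm{Wi}\,y(1-y)$, and $f_e$ is then the constant driving pressure gradient. Plane Couette flow has the profile $U=\mathrm{Wi}\,y$, and $f_e=0$. In both cases the shear rate at the walls has modulus $\mathrm{Wi}$. Numerical studies show that Poiseuille flow of an Oldroyd-B fluid is unstable in large regions of the parameter space, in particular through an elastic centre mode \cite{Khalid,Survey}. Such instabilities can always be suppressed for small perturbations.

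\begin{cor}
Let $d\in\{2,3\}$, and consider either of these two flows.
\begin{itemize}
\item[(i)] For all $\rho,\kappa,\mathrm{Wi}>0$ and every nonempty open $O_0\subset O$, a velocity controller in $O_0$ stabilizes the flow with rate $\frac12$.
\item[(ii)] The number $\omega_0$ is the same for the two flows. It does not depend on $\rho$ or on the periods of the channel.
\item[(iii)] Let $\gamma>\frac12+\frac12(1+\mathrm{Wi}^2)^{-1/2}$. If $\kappa$ is large enough, then for every $\rho>0$ no finite dimensional controller stabilizes the flow with rate $\gamma$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is Theorem \ref{main}(i). Part (ii) follows from \eqref{omega0}, since the two flows have the same set $\cW$. Part (iii) follows from Proposition \ref{GLlimit} with $W=\mathrm{Wi}$ and from Theorem \ref{main}(ii).
\end{proof}

Letting $\mathrm{Wi}\to\infty$ in (iii) shows that no rate larger than $\frac12$ is attainable for all parameters. In dimensional terms, the best universal decay time is twice the relaxation time of the polymer. At the other extreme, a profile with $U'(0)=U'(1)=0$ has $\omega_0=1$.

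\section{Further Remarks}

Theorem \ref{main} is local. The controller and the constants $C$ and $\varepsilon_0$ depend on the flow, on $O_0$, on $\gamma$ and on the parameters, and we have not estimated them. We have not decided whether the borderline rate $\gamma=\omega_0$ can be attained.

Theorem \ref{wall} concerns only simple shear over a no-slip wall, so it should be useful in other geometries. For steady flows which are not parallel, two further difficulties appear. Exponential stretching along streamlines contributes to the essential growth bound, and the eigenvalue problem becomes nonlocal along streamlines, so that Lemma \ref{UC} needs a new proof. Stabilization of \eqref{OB1}--\eqref{OB2} by boundary control is another natural question which the present argument leaves open.

\begin{thebibliography}{99}

\bibitem{ABM} W. Akram, M. Bag and M. T. Mohan, \emph{Stabilizability of 2D and 3D Navier-Stokes equations with memory around a non-constant steady state}, arXiv:2502.00517.

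\bibitem{BaTa} M. Badra and T. Takahashi, \emph{On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems}, ESAIM Control Optim. Calc. Var. 20 (2014), 924--956.

\bibitem{BT} V. Barbu and R. Triggiani, \emph{Internal stabilization of Navier-Stokes equations with finite-dimensional controllers}, Indiana Univ. Math. J. 53 (2004), 1443--1494.

\bibitem{Survey} H. A. Castillo S\'anchez, M. R. Jovanovi\'c, S. Kumar, A. Morozov, V. Shankar, G. Subramanian and H. J. Wilson, \emph{Understanding viscoelastic flow instabilities: Oldroyd-B and beyond}, J. Non-Newtonian Fluid Mech. 302 (2022), 104742.

\bibitem{CMRR} S. Chowdhury, D. Mitra, M. Ramaswamy and M. Renardy, \emph{Approximate controllability results for linear viscoelastic flows}, J. Math. Fluid Mech. 19 (2017), 529--549.

\bibitem{DMM} S. Dharmatti, U. Manna and D. Mukherjee, \emph{Internal stabilization of a class of parabolic integro-differential equations: application to viscoelastic fluids}, arXiv:1706.05041.

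\bibitem{DF} A. Doubova and E. Fern\'andez-Cara, \emph{On the control of viscoelastic Jeffreys fluids}, Systems Control Lett. 61 (2012), 573--579.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{GL} V. A. Gorodtsov and A. I. Leonov, \emph{On a linear instability of a plane parallel Couette flow of viscoelastic fluid}, J. Appl. Math. Mech. 31 (1967), 310--319.

\bibitem{GS} C. Guillop\'e and J.-C. Saut, \emph{Existence results for the flow of viscoelastic fluids with a differential constitutive law}, Nonlinear Anal. 15 (1990), 849--869.

\bibitem{Khalid} M. Khalid, I. Chaudhary, P. Garg, V. Shankar and G. Subramanian, \emph{The centre-mode instability of viscoelastic plane Poiseuille flow}, J. Fluid Mech. 915 (2021), A43.

\bibitem{KMR} A. Khan, S. Mahajan and S. S. Rodrigues, \emph{Dynamic output-based feedback stabilizability for linear parabolic equations with memory}, arXiv:2504.20235.

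\bibitem{Mun} I. Munteanu, \emph{Boundary stabilisation of the Navier-Stokes equation with fading memory}, Internat. J. Control 88 (2015), 531--542.

\bibitem{Ren92} M. Renardy, \emph{A rigorous stability proof for plane Couette flow of an upper convected Maxwell fluid at zero Reynolds number}, Eur. J. Mech. B Fluids 11 (1992), 511--516.

\bibitem{Ren93} M. Renardy, \emph{On the stability of parallel shear flow of an Oldroyd B fluid}, Differential Integral Equations 6 (1993), 481--489.

\bibitem{Ren10} M. Renardy, \emph{Stability of creeping flows of Maxwell fluids}, Arch. Ration. Mech. Anal. 198 (2010), 723--733.

\bibitem{Sch} J. M. Schumacher, \emph{A direct approach to compensator design for distributed parameter systems}, SIAM J. Control Optim. 21 (1983), 823--836.

\bibitem{Temam} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1979.

\bibitem{WRR} H. J. Wilson, M. Renardy and Y. Renardy, \emph{Structure of the spectrum in zero Reynolds number shear flow of the UCM and Oldroyd-B liquids}, J. Non-Newtonian Fluid Mech. 80 (1999), 251--268.

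\end{thebibliography}

\end{document}
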